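\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\gmin}{\underline{g}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Sharp Rates of Riemannian Preconditioned Coordinate Descent\\
for Low Multi-linear Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
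This paper studies the worst-case rate of Riemannian preconditioned coordinate
descent (RPCD) for the Tucker approximation problem. The known bound on the
smallest gradient norm in $t$ sweeps is of order $t^{-1/2}$. We improve it to
order $1/t$, for every tensor and every starting point, with an explicit constant
that depends only on the sizes and ranks. For well-conditioned cores we prove the
rate $1/t$, up to logarithms, with constants independent of the sizes. We also
construct slowly converging examples. For a fixed order $d\ge4$, fixed equal ranks
and modes of size $n$, they show that the worst-case relative gradient norm is of
order $\min\{t^{-1/2},e^{\Theta(n)}/t\}$.
\end{abstract}

\section{Introduction}
Low multi-linear rank approximation is a standard way to compress and denoise
multi-way data. Given $\cX\in\R^{n_1\times\cdots\times n_d}$, one looks for a core
$\cC\in\R^{r_1\times\cdots\times r_d}$ and matrices $U_i\in\R^{n_i\times r_i}$
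with orthonormal columns such that
\[
 \cX\approx\cC\times_1U_1\times_2\cdots\times_dU_d .
\]
Once the core is eliminated, this is a nonconvex problem on a product of Grassmann
manifolds, and it is usually solved by updating one factor at a time.

Hamed and Hosseini \cite{HH} proposed Riemannian preconditioned coordinate descent
(RPCD) for this problem, along with a variant RPCD+ that repeats each block update.
With the recommended unit step size, a block update is one step of orthogonal
iteration. Their global convergence theorem bounds the smallest gradient norm in
$t$ sweeps by
\begin{equation}\label{eq:old}
 \Big(4L_{\max}\big(1+dL_{RL}^2/L_{\min}^2\big)\,|f(U^t)-f(U^0)|\,/\,t\Big)^{1/2},
\end{equation}
where $f$ is the objective and $L_{\max},L_{\min},L_{RL}$ are Lipschitz constants.
The proof uses step sizes given by the block Lipschitz constants. These constants
are not quantified for the preconditioned metric, which degenerates when the core
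loses rank.

We analyze the unit-step methods directly. Let $\gmin_t$ be the smallest gradient
norm among the first $t$ iterates, in the standard Grassmann metric; the conversion
to the preconditioned metric is given in \eqref{eq:prec}. Let $\rho\le\|\cX\|$ be
the norm of a best approximation, and let $N=\sum_in_ir_i$. Our contributions,
stated here for RPCD, are the following.
\begin{itemize}
\item For every tensor and every starting point (Theorem~\ref{thm:main}),
\begin{equation}\label{eq:new}
 \gmin_t\le\rho^2\min\Big\{\frac d{\sqrt t},\ \frac{6d^2(N+2)(8d)^{N+2}}{t}\Big\}.
\end{equation}
No spectral gap, rank condition or genericity is assumed.
\item The exponent can also be improved independently of the mode sizes. If the
singular values of the unfolded cores stay above $\|\cX\|/\kappa$, then
$\gmin_t\le C\|\cX\|^2\log^k(t+2)/t$, where $C$ and $k$ depend only on $\kappa$
and the ranks (Theorem~\ref{thm:free}). With no assumption on the cores,
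$\gmin_t=o(t^{-1/2})\|\cX\|^2$ for fixed ranks, uniformly over all sizes, tensors
and starting points (Corollary~\ref{cor:little}).
\item Both regimes in \eqref{eq:new} occur. For every order $d\ge3$ we construct
tensors, with a size parameter $n$, on which
$\gmin_t\ge c\rho^2\min\{t^{-1/2},2^{n/2}/t\}$ (Theorem~\ref{thm:lower}). Thus an
exponential constant cannot be avoided. The examples also apply to higher-order
orthogonal iteration (HOOI) and the higher-order power method.
\end{itemize}

\subsection{Related work}
There are two lines of work on the convergence of such methods. The first treats
general smooth functions. The bound \eqref{eq:old} descends from the analyses of
Beck and Tetruashvili \cite{BT} and Gutman and Ho-Nguyen \cite{GH}. Peng and Vidal
\cite{PV} and Li, Balzano, Needell and Lyu \cite{LBNL} cover wider classes of block
methods on manifolds. Their nonconvex rates are again of order $t^{-1/2}$, up to
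logarithms.

The second line uses the structure of the Tucker problem. Unit-step RPCD generates
the same subspaces as the method of Kroonenberg and de Leeuw \cite{KL} and the
HOQRI method of Sun, Bhat, Wang and Huang \cite{SBWH}. Monotonicity and convergence
to the set of stationary points are shown in \cite{SBWH}. Li, Wang and Yang
\cite{LWY} repair and extend the analysis of \cite{KL}. They also treat HOOI
\cite{DDV}, whose convergence under a gap condition is due to Xu \cite{Xu}. In rank
one, Uschmajew \cite{Us} proved convergence of the iterates, and Hu and Li
\cite{HL} obtained asymptotic rates, which are linear for generic tensors. Those
rates have constants that depend on the instance, whereas ours are uniform.

Several of our tools have a history. The bound on near-critical values in
Section~\ref{sec:crit} adapts the talweg method of D'Acunto and Kurdyka \cite{DK}
and is a form of Yomdin's quantitative Sard theorem \cite{Yo}. Josz \cite{Jo}
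proved an $o(1/t)$ rate for the small-step gradient method on a fixed definable
function, without explicit constants. Finite-dimensional reductions in Sard-type
theorems go back to Smale \cite{Sm}; see \cite{LRT} for polynomial maps.

On the side of lower bounds, the exponent $1/2$ is known to be sharp for steepest
descent on general smooth functions \cite{CGT}, and Wu and Zhou \cite{WZ} bound
from below the time tensor power iteration needs to recover a component of a
random tensor. Our examples borrow angle doubling from Nesterov's
Chebyshev--Rosenbrock function, studied by Jarre \cite{Ja}. In the spirit of
Whitney's example \cite{Wh}, the objective varies along a curve of almost critical
points. To our knowledge, neither the uniform $1/t$ rate nor the corresponding
lower bound was known for these tensor methods.

Section~2 fixes notation and proves the estimate on near-critical values, and
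Section~3 describes the problem and the method. Section~4 contains the upper
bounds, Section~5 the examples, and Section~6 the conclusion.

\section{Preliminaries and background}
Tensors are written in calligraphic letters. The symbol $\|\cdot\|$ is the
Frobenius norm, also for tuples of matrices, and $\|\cdot\|_2$ is the spectral
norm. The Lebesgue measure of $A\subset\R$ is $|A|$.

\subsection{Definitions}
\begin{definition}[Unfolding, mode product and rank]
The columns of the unfolding $X_{(i)}$ are the mode-$i$ fibers of $\cX$. The mode
product is defined by $(\cX\times_iA)_{(i)}=AX_{(i)}$. The multi-linear rank of
$\cX$ is the tuple of the ranks of its unfoldings.
\end{definition}

\begin{definition}[Stiefel manifold]
We give $St(n,r)=\{U\in\R^{n\times r}:U^TU=I\}$ the metric of the ambient space.
If $\nabla F$ is the Euclidean gradient of $F$, its Riemannian gradient is
$\grad F=\nabla F-U\operatorname{sym}(U^T\nabla F)$. On a product of Stiefel
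manifolds this formula applies to each block.
\end{definition}

\subsection{Near-critical values of polynomials}\label{sec:crit}
We use Sard's theorem, the area formula, and B\'ezout's inequality in the following
form: the number of nonsingular solutions of a square polynomial system is at most
the product of the degrees.

\begin{lemma}[Near-critical values]\label{lem:talweg}
Let $\cM\subset\R^N$ be a product of Stiefel manifolds, and let $F$ be a polynomial
of degree at most $m$, where $m\ge2$. For $s\in F(\cM)$ put
$\varphi(s)=\min\{\|\grad F(x)\|:x\in\cM,\ F(x)=s\}$. Then
\[
 \int_{F(\cM)}\frac{ds}{\varphi(s)}\le2N(4m)^N .
\]
In particular, $|\{s:\varphi(s)\le\varepsilon\}|\le2N(4m)^N\varepsilon$.
\end{lemma}

\begin{proof}
Write $\cM=\{h=0\}$, where $h:\R^N\to\R^p$ is quadratic, $p\le N$, and $Dh$ is
surjective on $\cM$. On $\cM$, the function $\|\grad F\|^2$ equals the polynomial
$Q=\|\nabla F\|^2-\sum_i\|\operatorname{sym}(U_i^T\nabla_iF)\|^2$, of degree at
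most $2m$. Consider the map between manifolds of dimension $N+1$
\[
 \Psi=(F,\Psi_2):\cM\times\R^p\times\R\to\R\times\R^N,\qquad
 \Psi_2(x,\mu,\nu)=Dh(x)^T\mu+\nu\nabla F(x)-\nabla Q(x).
\]
By the theorems of Sard and Fubini, almost every $a\in\R^N$ has the property that
$(s,a)$ is a regular value of $\Psi$ for almost every $s$. Fix such an $a$. Let
$\Gamma$ be the set of points where $\Psi_2=a$ and $D\Psi$ is invertible. It is a
smooth curve on which $F$ is a local coordinate. In particular $Q>0$ on $\Gamma$.

Almost every $s\in F(\cM)$ is also a regular value of $F|_{\cM}$. For such $s$,
minimize $Q+\langle a,\cdot\rangle$ over the compact set $\{x\in\cM:F(x)=s\}$. A
minimizer $x$, together with its Lagrange multipliers, is a point of $\Gamma$.
Since points of $\cM$ have norm at most $\sqrt N$, it satisfies
$Q(x)\le\varphi(s)^2+2\sqrt N\|a\|$. Along $\Gamma$ we have
$|dF|\le\sqrt Q\sum_j|dx_j|$. The area formula therefore gives
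\[
 \int_{F(\cM)}\frac{ds}{(\varphi(s)^2+2\sqrt N\|a\|)^{1/2}}
 \le\int_\Gamma\frac{|dF|}{\sqrt Q}
 \le\sum_{j=1}^N\int_\Gamma|dx_j|
 =\sum_{j=1}^N\int_{-1}^1 n_j(c)\,dc,
\]
where $n_j(c)$ counts the points of $\Gamma$ with $x_j=c$ and
$dx_j|_\Gamma\ne0$. Each such point is a nonsingular solution of the square system
$h=0$, $\Psi_2=a$, $x_j=c$, because the kernel of $D(h,\Psi_2)$ is the tangent line
of $\Gamma$. Hence $n_j(c)\le2^p(2m)^N\le(4m)^N$. Let $a\to0$ and apply Fatou's
lemma.
\end{proof}

\section{Problem statement}
Fix $\cX\ne0$, an order $d\ge2$ and ranks $\mathbf r=(r_1,\dots,r_d)$ with
$1\le r_i\le n_i$. For $U\in\cM=\prod_iSt(n_i,r_i)$, the core and the approximation
are
\[
 \cC(U)=\cX\times_1U_1^T\cdots\times_dU_d^T,\qquad
 \cZ(U)=\cC(U)\times_1U_1\cdots\times_dU_d .
\]
Since $\|\cX-\cZ\|^2=\|\cX\|^2-\|\cC\|^2$, the problem is to maximize
$f(U)=\frac12\|\cC(U)\|^2$. We write $\rho=\max_U\|\cC(U)\|$. If $\mathcal W$ has
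multi-linear rank at most $\mathbf r$, choose $U$ whose ranges contain those of the
unfoldings of $\mathcal W$. This shows that
\begin{equation}\label{eq:rho}
 |\langle\cX,\mathcal W\rangle|=|\langle\cZ(U),\mathcal W\rangle|
 \le\rho\|\mathcal W\| .
\end{equation}

Let $Y_{(i)}$ be the $i$th unfolding of the tensor obtained by multiplying $\cX$ by
$U_j^T$ in all modes $j\ne i$. Put
$\Lambda_i=U_i^TY_{(i)}Y_{(i)}^TU_i=C_{(i)}C_{(i)}^T$. Then
$\nabla_if=Y_{(i)}Y_{(i)}^TU_i$, and
\begin{equation}\label{eq:grad}
 \grad_if=(I-U_iU_i^T)\nabla_if=\nabla_if-U_i\Lambda_i,\qquad
 (\grad_if)\,U_i^T=(X_{(i)}-Z_{(i)})Z_{(i)}^T .
\end{equation}
This gradient is horizontal, so it is also the gradient for the standard metric on
the product of Grassmann manifolds.

\subsection{Riemannian preconditioned coordinate descent}
The metric of \cite{HH} on block $i$ is $\langle\eta,\xi\Lambda_i\rangle$. Put
$\sigma(U)=\min_i\lambda_{\min}(\Lambda_i)^{1/2}$. When $\sigma(U)>0$, the gradient
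for this metric has squared norm $\sum_i\|(\grad_if)\Lambda_i^{-1/2}\|^2$, so
\begin{equation}\label{eq:prec}
 \|\grad f\|/\rho\le\|\grad f\|_{\rm prec}\le\|\grad f\|/\sigma(U).
\end{equation}

The unit-step update is $U_i\leftarrow\operatorname{qr}(Y_{(i)}Y_{(i)}^TU_i)$. To
include rank-deficient cases, we allow any $U_i^+\in St(n_i,r_i)$ with
\begin{equation}\label{eq:update}
 \operatorname{range}(U_i^+)\supseteq\operatorname{range}(Y_{(i)}Y_{(i)}^TU_i).
\end{equation}
A \emph{sweep} visits $i=1,\dots,d$ in order and applies \eqref{eq:update} to each
mode at least once and at most $J$ times. The case $J=1$ is RPCD. General $J$ covers
RPCD+ with any inner stopping rule. We write $U^t$ for the point after $t$ sweeps,
and
\[
 f_t=f(U^t),\qquad g_t=\|\grad f(U^t)\|,\qquad \gmin_t=\min_{0\le s<t}g_s .
\]

\section{Convergence analysis}
When the core is ill-conditioned, a factor can move far while $f$ hardly changes.
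We therefore compare gradients within a sweep through the approximation $\cZ$,
whose motion is always controlled by $f$.

\begin{lemma}[Sufficient increase]\label{lem:inc}
Every sweep satisfies
\[
 g_t^2\le2J\min\{d^2\rho^2,\,4d\|\cX\|^2\}\,(f_{t+1}-f_t).
\]
\end{lemma}

\begin{proof}
First consider one update of mode $i$, and write $Y=Y_{(i)}$. Let $P$, $P^+$ and
$Q$ be the orthogonal projectors onto the ranges of $U_i$, $U_i^+$ and $Y^TU_i$.
Then $PYQ=PY$, and $P^+YQ=YQ$ by \eqref{eq:update}. Hence
\[
 P^+Y=PY+D+E,\qquad D=(I-P)YQ,\qquad E=P^+Y(I-Q).
\]
The three terms are mutually orthogonal and have rank at most $r_i$. Multiplying
back by the other factors, we see that the update adds to $\cZ$ two tensors of
multi-linear rank at most $\mathbf r$. We call them \emph{pieces}. Their squared
norms add up to twice the increase of $f$. Just before the update,
$\grad_if=DY^TU_i$, so $\|\grad_if\|\le\rho\|D\|$.

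Now consider the whole sweep, and put $\Delta=f_{t+1}-f_t$. The squared norms of
all its pieces add up to $2\Delta$. Let $U=U^t$, let $U'$ be the point just before
the first update of mode $i$, and let $D_i$ be the matrix $D$ of that update. Note
that $U_i'=U_i$. For $\|\xi\|=1$ with $U_i^T\xi=0$,
\begin{equation}\label{eq:diff}
 \langle\grad_if(U')-\grad_if(U),\xi\rangle
 =\big\langle\cX,(\cZ(U')-\cZ(U))\times_i(\xi U_i^T)\big\rangle .
\end{equation}
The difference $\cZ(U')-\cZ(U)$ is a sum of at most $2J(i-1)$ pieces.
Multiplication by $\xi U_i^T$ increases neither their norms nor their ranks. By
\eqref{eq:rho}, $\|\grad_if(U)\|$ is thus at most $\rho$ times the sum of the norms
of at most $2J(i-1)+1\le J(2i-1)$ distinct pieces. The Cauchy--Schwarz inequality
gives $\|\grad_if(U)\|^2\le2J(2i-1)\rho^2\Delta$. Summing over $i$ proves the first
bound.

For the second, let $\Pi_i$ be the orthogonal projector acting by $I-U_iU_i^T$ in
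mode $i$ and by $U_jU_j^T$ in all modes $j>i$. The tensor paired with $\cX$ in
\eqref{eq:diff} lies in the range of $\Pi_i$. Therefore
\[
 \|\grad_if(U)\|\le\rho\|D_i\|+\|\Pi_i\cX\|\sqrt{2J(d-1)}\sqrt{2\Delta}.
\]
The ranges of the $\Pi_i$ are mutually orthogonal, so
$g_t^2\le2\Delta\|\cX\|^2(1+\sqrt{2J(d-1)})^2\le8Jd\|\cX\|^2\Delta$.
\end{proof}

For the rest of this section put $B=Jd^2$. The iteration is unchanged by rescaling
$\cX$. When $\rho\le1$, Lemma~\ref{lem:inc} shows that the intervals
\begin{equation}\label{eq:intervals}
 I_t=[f_t,\ f_t+g_t^2/(2B)]\subset[0,\tfrac12]
\end{equation}
have disjoint interiors. Their total length gives the rate $t^{-1/2}$. To do
better, we use that $I_t$ lies next to a near-critical value whenever $g_t$ is
small.

\begin{theorem}[Global convergence]\label{thm:main}
Let $N=\sum_in_ir_i$ and $K=6Jd^2(N+2)(8d)^{N+2}$. For every tensor and every
starting point,
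\[
 \sum_{t\ge0}g_t^2\le Jd^2\rho^4,\qquad\sum_{t\ge0}g_t\le K\rho^2 .
\]
Consequently $\gmin_t\le\rho^2\min\{d\sqrt{J/t},\,K/t\}$, and at most
$\min\{Jd^2/\varepsilon^2,\,K/\varepsilon\}$ iterates of the entire run have
$g_t>\varepsilon\rho^2$.
\end{theorem}

\begin{proof}
Scale so that $\rho=1$. The first bound follows from \eqref{eq:intervals}. For the
second, apply Lemma~\ref{lem:talweg} to
\[
 F(U,w)=f(U)+\tfrac12w_1^2\qquad\text{on }\ \cM\times St(2,1)\subset\R^{N+2},
\]
which has degree $2d$. Each $s\in I_t$ equals $F(U^t,w)$ for a unit vector $w$ with
$0\le w_1\le g_t/\sqrt B\le1$. At that point
$\|\grad F\|^2\le g_t^2+w_1^2\le2g_t^2$. Thus $\varphi\le\sqrt2\,g_t$ on $I_t$, and
\[
 \sum_t\frac{g_t}{2\sqrt2\,B}\le\sum_t\int_{I_t}\frac{ds}{\varphi(s)}
 \le2(N+2)(8d)^{N+2}.
\]
Since $4\sqrt2<6$, the theorem follows.
\end{proof}

\begin{remark}\label{rem:last}
Suppose that all ranks are one and $f_0>0$ (if $f_0=0$, then $g_0=0$). Each sweep
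then ends with an optimal last factor. For $t\ge1$, the numbers $f_t$ and $g_t$ are
therefore the value and gradient norm of the polynomial $\frac12\|Y_{(d)}\|^2$ in
the first $d-1$ factors. The same proof bounds $\sum_{t\ge1}g_t$ with $N-n_d$ in
place of $N$.
\end{remark}

We next remove the dependence on the mode sizes. At a well-conditioned
near-critical point, a bounded number of coordinates nearly determine all the
others. Let $\Omega_{\mathbf r}(\varepsilon,\kappa)$ be the set of real numbers
within distance $\varepsilon$ of
\[
 \{f(U):U\in\cM,\ \|\grad f(U)\|\le\varepsilon,\ \sigma(U)\ge1/\kappa\}.
\]

\begin{lemma}[Dimension reduction]\label{lem:reduce}
For every $\mathbf r$ and $\kappa\ge1$ there are $C$ and $k$, independent of
$n_1,\dots,n_d$, such that for all $\|\cX\|=1$ and $0<\varepsilon\le\frac12$,
\[
 |\Omega_{\mathbf r}(\varepsilon,\kappa)|\le C\varepsilon\log^k(2/\varepsilon).
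\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\mathbf r$ and $\kappa$. Put $q=\sum_ir_i$
and $R=\kappa^2\sqrt{3q}$. Extend $f$ as a polynomial to tuples $V$ of complex
matrices. Then $\nabla_if(V)=X_{(i)}p_i(V)$ with
$p_i(V)=V_{-i}V_{-i}^TX_{(i)}^TV_i$, where $V_{-i}$ is the Kronecker product of the
other factors. Both $f$ and $p_i$ are restrictions to the diagonal of multilinear
maps of norm at most one. So they and their first two derivatives are bounded by a
constant for $\|V\|\le5R$.

For an integer $\ell$, let $S_i$ be the orthogonal projector onto the leading
$\min(\ell,n_i)$ left singular vectors of $X_{(i)}$. Since $\|\cX\|=1$, we have
$\|(I-S_i)X_{(i)}\|_2\le\ell^{-1/2}$. Consider parameters
$x=(A_i,W_i,\Lambda_i)_{i\le d}$, where $A_i=S_iA_i$ is $n_i\times r_i$ and
$W_i,\Lambda_i$ are arbitrary $r_i\times r_i$ matrices. They form a space of
dimension $k'\le\ell q+2q^2$. On tuples $H$ with $S_iH_i=0$, define
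\[
 \Theta_x(H)_i=(I-S_i)X_{(i)}\,p_i(A+H)\,W_i .
\]
For complex $\|x\|\le4R$ and $\|H\|\le R$, the norm and the Lipschitz constant of
$\Theta_x$ are at most $C\ell^{-1/2}$. Fix $\ell$ so that $\Theta_x$ is a
$\frac12$-contraction of the ball $\|H\|\le R$ into itself. Its fixed point $H(x)$
is a uniform limit of polynomials in $x$ with real coefficients. It is therefore
holomorphic for $\|x\|<4R$ and real for real $x$. Cauchy's estimate bounds $DH$ by
a constant for $\|x\|\le R$. Define
\[
 \mathcal L(V,\Lambda)=f(V)-\tfrac12\sum_i\tr\big(\Lambda_i(V_i^TV_i-I)\big),
 \qquad G(x)=\mathcal L(A+H(x),\Lambda).
\]
The function $G$ is holomorphic and bounded by a constant for $\|x\|<4R$.

Suppose that $\|\grad f(U)\|\le\varepsilon$ and $\sigma(U)\ge1/\kappa$. Take
$x=(S_iU_i,\Lambda_i^{-1},\Lambda_i)_i$ with $\Lambda_i=C_{(i)}C_{(i)}^T$, so that
$\|x\|\le R$. Let $H^U_i=(I-S_i)U_i$. By \eqref{eq:grad},
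\[
 \Theta_x(H^U)_i-H^U_i=(I-S_i)(\grad_if)\Lambda_i^{-1}.
\]
Hence $\|H(x)-H^U\|\le2\kappa^2\varepsilon$. At $(U,\Lambda)$ we have
$\mathcal L=f(U)$, $\nabla_V\mathcal L=\grad f(U)$ and $\nabla_\Lambda\mathcal L=0$.
The chain rule now gives
\begin{equation}\label{eq:G}
 |G(x)-f(U)|+\|\nabla G(x)\|\le C\varepsilon .
\end{equation}

Let $G_m$ be the Taylor polynomial of $G$ at $0$ of degree
$m=\lceil\log_2(2/\varepsilon)\rceil$. Cauchy's estimates on complex lines give
$|G-G_m|\le C2^{-m}$ for $\|x\|\le2R$, and then $\|\nabla G-\nabla G_m\|\le C2^{-m}$
for $\|x\|\le R$. So \eqref{eq:G} also holds for $G_m$. Thus for each
$s\in\Omega_{\mathbf r}(\varepsilon,\kappa)$ there is a real $x$ with $\|x\|\le R$,
$|s-G_m(x)|\le C_1\varepsilon$ and $\|\nabla G_m(x)\|\le C_1\varepsilon$.

Consider $F(y,w,v)=G_m(2Ry)+2C_1\varepsilon w$ on the unit sphere of
$\R^{k'}\times\R\times\R$. It takes the value $s$ at a point with $y=x/(2R)$ and
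$|w|\le\frac12$, where its gradient is at most $C\varepsilon$.
Lemma~\ref{lem:talweg} bounds the measure of such values by $C\varepsilon m^{k'+2}$.
\end{proof}

\begin{theorem}[Dimension-free global convergence]\label{thm:free}
For every $\mathbf r$ and $\kappa\ge1$ there are $C$ and $k$, independent of the
mode sizes, such that every run satisfies
\[
 \sum_{s<t,\ \sigma(U^s)\ge\|\cX\|/\kappa}g_s\le CJ\|\cX\|^2\log^k(t+2).
\]
In particular, if $\sigma(U^s)\ge\|\cX\|/\kappa$ for all $s<t$, then
\[
 \gmin_t\le CJ\|\cX\|^2\frac{\log^k(t+2)}t,\qquad
 \min_{s<t}\|\grad f(U^s)\|_{\rm prec}\le CJ\kappa\|\cX\|\frac{\log^k(t+2)}t .
\]
\end{theorem}

\begin{proof}
Scale so that $\|\cX\|=1$. For $\varepsilon=2^{-j}$ with $j\ge1$, consider the
indices in the sum with $\varepsilon/2<g_s\le\varepsilon$. Their intervals $I_s$
lie in $\Omega_{\mathbf r}(\varepsilon,\kappa)$. Over these indices,
\[
 \sum g_s\le\frac2\varepsilon\sum g_s^2
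 \le\frac{4B}\varepsilon|\Omega_{\mathbf r}(\varepsilon,\kappa)|\le CJ(j+1)^k .
\]
Sum this over $j\le\lceil\log_2t\rceil$. The terms with $g_s\le1/t$ contribute at
most $1$, and those with $g_s>\frac12$ at most $2\sum g_s^2\le2B$. This proves the
first claim, with $k$ increased by one. The others follow from it and
\eqref{eq:prec}.
\end{proof}

The hypothesis on $\sigma$ can sometimes be checked at the start. In rank one,
$\sigma(U^t)^2=2f_t$ is nondecreasing. For general ranks, remove the $r_i$th
singular triple from $Z_{(i)}$. The removed part is orthogonal to
$X_{(i)}-Z_{(i)}$, so the Eckart--Young theorem and monotonicity give
\[
 \sigma(U^t)^2\ge\min_i\sum_{j\ge r_i}\sigma_j(X_{(i)})^2-\|\cX-\cZ(U^0)\|^2
 \qquad\text{for all }t.
\]
Without any such hypothesis, a uniform improvement of $t^{-1/2}$ remains.

\begin{corollary}\label{cor:little}
For fixed $\mathbf r$ and $J$ there is a sequence $\epsilon_t\to0$ such that
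$\gmin_t\le\epsilon_t\|\cX\|^2/\sqrt t$ for all mode sizes, tensors and starting
points.
\end{corollary}

\begin{proof}
Let $\|\cX\|=1$ and $q=\sum_ir_i$. Define $\Omega(\varepsilon)$ like
$\Omega_{\mathbf r}(\varepsilon,\kappa)$, but with no condition on $\sigma$. We
first show that $|\Omega(\varepsilon)|\to0$ uniformly as $\varepsilon\to0$.

Given $\alpha\in(0,1)$, put $\lambda_0=\alpha$. For $j=0,\dots,q$, use
Lemma~\ref{lem:reduce} to choose $0<\lambda_{j+1}\le\lambda_j/(8q)$, independently
of $\cX$ and its size, such that
\[
 \Omega_j=\bigcup_{\mathbf r'\le\mathbf r}
 \Omega_{\mathbf r'}(4q\lambda_{j+1},2/\lambda_j)
\]
has measure at most $\alpha$. Suppose that
$\|\grad f(U)\|\le\varepsilon\le\lambda_{q+1}$. The matrices $\Lambda_i^{1/2}$ have
$q$ eigenvalues in total, so some interval $[\lambda_{j+1},\lambda_j)$ contains none
of them. Obtain $U'$ from $U$ by keeping only the eigendirections with eigenvalue at
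least $\lambda_j$. Then $\|\cZ(U)-\cZ(U')\|\le\sqrt q\,\lambda_{j+1}$ and
$|f(U)-f(U')|\le q\lambda_{j+1}$.

If some mode loses all its directions, then $f(U)\le q\alpha$. Otherwise Weyl's
inequality gives $\sigma(U')\ge\lambda_j/2$, and the last identity in
\eqref{eq:grad} gives
$\|\grad f(U')\|\le\varepsilon+3\sqrt{dq}\,\lambda_{j+1}\le4q\lambda_{j+1}$. Hence
$\Omega(\varepsilon)\subset[-\alpha,(q+1)\alpha]\cup\bigcup_j\Omega_j$, a set of
measure at most $(2q+3)\alpha$.

Since $\sum g_s^2\le B$, at least half of the indices $s<t$ have
$g_s\le\sqrt{2B/t}$. For $t\ge2B$ their intervals $I_s$ lie in
$\Omega(\sqrt{2B/t})$. So $t\,\gmin_t^2\le4B\,|\Omega(\sqrt{2B/t})|$, which tends to
zero uniformly.
\end{proof}

\section{Worst-case examples}
In this section we show that both regimes of Theorem~\ref{thm:main} occur.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $n_0$ with the following property. For all $d\ge3$,
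$r\ge1$, $n\ge n_0$ and $t\ge1$, there are a tensor and a starting point for which
RPCD with ranks $(r,\dots,r)$ satisfies
\[
 g_s\ge c_{d,r}\,\rho^2\min\Big\{\frac1{\sqrt t},\frac{2^{n/2}}t\Big\}
 \quad\text{and}\quad\sigma(U^s)\ge c_{d,r}\,\rho\qquad(0\le s\le t),
\]
where $c_{d,r}>0$ depends only on $d$ and $r$. All modes have size $n+r-1$, except
that for $d=3$ the third has size $n(n+1)/2+r-1$. On these examples RPCD+ and HOOI
generate the same subspaces as RPCD.
\end{theorem}

We construct a quartic form on a sphere with an exponentially long ridge, and show
that the iterates follow it. Below, $c$ and $C$ denote positive absolute constants.

\subsection{Construction}
Let $k\ge2$ and $L=2^{k-1}$. Identify $\R^{2k+1}$ with $\R\times\mathbb C^k$, with
coordinates $x=(x_0,x_1,\dots,x_k)$. Put $a_j=1/(2j+2)$ for $j<k$, and choose
$a_k>\frac12$ so that $\sum_{j=0}^ka_j^2=1$. Set $\zeta_j=x_j/a_j$ and
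$w_j=(j+1)^{-6}$. Define the quadratic forms
\[
 b_j=|\zeta_j|^2-\|x\|^2\quad(0\le j\le k),\qquad
 e_j=\zeta_j^2-\zeta_0\zeta_{j+1}\quad(1\le j<k),
\]
and the quartic forms
\begin{gather*}
 E=\sum_{j=0}^kw_jb_j^2+\sum_{j=1}^{k-1}w_j|e_j|^2,\qquad
 D=\zeta_0\zeta_1(\|x\|^2-b_0)-\sum_{j=1}^{k-1}2^{-j}\zeta_1\overline{\zeta_{j+1}}\,e_j,\\
 P=\|x\|^4-\beta E+\eta\im D .
\end{gather*}
Here $\beta\in(0,1)$ is an absolute constant, small enough for the next two lemmas,
and $0<\eta\le\beta^2$ is a parameter.

Let $R_\theta$ be the rotation that fixes $x_0$ and multiplies $x_j$ by
$\exp(\mathrm i2^{j-1}\theta)$ for $j\ge1$. Then
\begin{equation}\label{eq:sym}
 E\circ R_\theta=E,\qquad D\circ R_\theta=e^{\mathrm i\theta}D .
\end{equation}
The ridge is the closed curve $\gamma(\theta)=R_\theta(a_0,\dots,a_k)$ on the unit
sphere. On it, $E=0$ and $D=e^{\mathrm i\theta}$.

For a quartic form $Q$, let $T_Q$ be the symmetric $4$-linear form with
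$T_Q(x,x,x,x)=Q(x)$. For a symmetric matrix $W$ put
$T_Q[W]=\sum(T_Q)_{abcd}W_{ab}W_{cd}$. We write $T=T_P$.

\begin{lemma}[Positivity]\label{lem:psd}
On unit vectors, $|T|\le2$, $|T_D|\le C$ and $P\ge\frac12$. Moreover $T[W]\ge0$ for
every symmetric $W$. In particular $T(x,y,x,y)\ge0$ for all $x,y$.
\end{lemma}

\begin{proof}
Define the size of a real quadratic form with symmetric matrix $A$ as
$\min_\alpha(|\alpha|+\|A-\alpha I\|)$. Let $Q$ be a product of two forms with
matrices $A,A'$ and sizes $s,s'$. Then $|T_Q|\le ss'$ on unit vectors, and
\[
 T_Q[W]=\tfrac13\big(\tr(AW)\tr(A'W)+2\tr(AWA'W)\big).
\]
For $Q=\|x\|^4$ this is $T_0[W]=\frac13((\tr W)^2+2\|W\|^2)$. Since $\|A\|_2\le s$
and $|\tr(AW)|\le s(|\tr W|+\|W\|)$, we get $|T_Q[W]|\le2ss'T_0[W]$.

The real and imaginary parts of $b_j$, $e_j$ and $\zeta_1\overline{\zeta_{j+1}}$
have size at most $C(j+1)^2$, and $\sum_j(w_j+2^{-j})(j+1)^4\le C$. Thus for each
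$Q\in\{E,\re D,\im D\}$ we have $|T_Q|\le C$ on unit vectors and
$|T_Q[W]|\le CT_0[W]$. The claims follow for small $\beta$; for the last one take
$W=\operatorname{sym}(xy^T)$.
\end{proof}

Let $\mathcal O$ be the set of unit vectors at distance less than $1/(200k)$ from
$\gamma$. For $x\in\mathcal O$, all $\zeta_j$ are within $1/100$ of their values at
a nearest point of $\gamma$.

\begin{lemma}[Phase function]\label{lem:phase}
There is a smooth function $\chi:\mathcal O\to\mathbb C$ with
$\chi^L=\zeta_k/\zeta_0$ and $\chi(\gamma(\theta))=e^{\mathrm i\theta}$, such that
\[
 P(x)\le1+\eta\im\chi(x)-ck^{-6}\dist(x,\gamma)^2\qquad(x\in\mathcal O).
\]
\end{lemma}

\begin{proof}
Put $\omega_j=\zeta_j/\zeta_0$, $v_j=e_j/(\zeta_0\zeta_{j+1})$ and
$\ell_j=\log(1+v_j)$. Here $|v_j|<1/10$, and we use the principal logarithm. Thus
$\omega_{j+1}=\omega_j^2\exp(-\ell_j)$. Define
$\chi=\omega_1\exp(-\sum_{j=1}^{k-1}2^{-j}\ell_j)$. Induction on $j$ gives
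\begin{equation}\label{eq:chi}
 \omega_j=\chi^{2^{j-1}}\exp\Big(\sum_{l=j}^{k-1}2^{j-1-l}\ell_l\Big)
 \qquad(1\le j\le k).
\end{equation}
The case $j=k$ is $\chi^L=\zeta_k/\zeta_0$. On $\gamma$ all $\ell_j$ vanish, so
$\chi=e^{\mathrm i\theta}$ there.

On $\mathcal O$ we have
\[
 \frac D{\omega_1}=1-b_0^2-\sum_j2^{-j}(1+b_0)(1+b_{j+1})v_j,\qquad
 \frac\chi{\omega_1}=1-\sum_j2^{-j}v_j+O\Big(\sum_j2^{-j}|v_j|^2\Big),
\]
where the error term uses the Cauchy--Schwarz inequality. The linear terms agree, so
\[
 |D-\chi|\le C\Big(b_0^2+\sum_j2^{-j}(|e_j|^2+b_{j+1}^2)\Big)\le CE .
\]
As $\eta\le\beta^2$, this gives $P\le1+\eta\im\chi-\beta E/2$ for small $\beta$.

Finally, let $s$ be the largest of the numbers $|b_j|$ and $|e_j|$. Then
$s^2\le(k+1)^6E$ and $||\zeta_j|-1|\le s$. With $\theta=\arg\chi$,
equation~\eqref{eq:chi} gives $\arg\zeta_j=2^{j-1}\theta+O(s)$ modulo $2\pi$ for
$j\ge1$. Hence $\|x-\gamma(\theta)\|^2\le Cs^2\sum_ja_j^2\le Ck^6E$.
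\end{proof}

We now define two tensors for rank-one approximation. For $d=4$, take $\cX=T$. For
$d=3$, use Lemma~\ref{lem:psd} to write $T[W]=\sum_l\langle A_l,W\rangle^2$ with
$(2k+1)(2k+2)/2$ symmetric matrices $A_l$, and let these be the slices of $\cX$.
Then $\|\cX(x,y,\cdot)\|^2=T(x,y,x,y)$. In both cases $1\le\rho\le2$.

All factors start at $\gamma(0)$, except that for $d=3$ the third starts at the unit
vector $\cX(\gamma(0),\gamma(0),\cdot)$. The scalar core is then equal to $1$.

\subsection{Behavior of the iterates}
\begin{lemma}[Slow ascent]\label{lem:slow}
There are absolute constants $k_0$ and $c_0>0$ such that, for $k\ge k_0$ and
$0<\eta\le\beta^2$, both examples satisfy $g_t\ge c_0\eta/L$ for
$0\le t\le c_0L^2/\eta$.
\end{lemma}

\begin{proof}
Put $\delta=\eta/L$. For $d=4$, let $\mathcal S$ be the product of four unit spheres
and let $u^t=U^t$. For $d=3$, let $\mathcal S$ be its totally geodesic submanifold
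$\{(x,y,x,y)\}$ and let $u^t=(U_1^t,U_2^t,U_1^t,U_2^t)$. Let $F=T|_{\mathcal S}$.

\emph{Step 1: one sweep.} Signs of the factors affect neither $f_t$ nor $g_t$, so we
may write the update as $U_i\leftarrow Y_{(i)}/\|Y_{(i)}\|$. The scalar core
$\lambda$ is then nondecreasing and stays in $[1,2]$. For $d=4$ we have $f=F^2/2$.
For $d=3$ the last factor of $U^t$ is optimal, so $f$ and $\frac12T(x,y,x,y)$ have
the same value and the same derivatives in $x,y$ there, and $\grad_3f=0$. In both
cases,
\begin{equation}\label{eq:step}
 cg_t\le\|\grad F(u^t)\|\le Cg_t,\qquad
 F(u^{t+1})-F(u^t)\ge cg_t^2,\qquad
 \dist(u^t,u^{t+1})\le Cg_t .
\end{equation}
The middle inequality comes from Lemma~\ref{lem:inc}. For the last one, an update
turns a factor by an angle $\phi\le\pi/2$, and the block gradient just before it has
norm $\lambda\|Y_{(i)}\|\sin\phi\ge\sin\phi$. The block gradients are Lipschitz with
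an absolute constant, because $\rho\le2$. Induction over the at most four blocks
gives the claim.

\emph{Step 2: a Lyapunov function.} Let $\Gamma\subset\mathcal S$ be the diagonal
copy of $\gamma$, and let $\tau(u)$ be the geodesic distance from $u$ to $\Gamma$.
If $\tau(u)\le c/k$, then $\bar u=\sum_iu_i/\|\sum_iu_i\|$ lies in $\mathcal O$. For
such $u$ define
\[
 h(u)=\eta\im\chi(\bar u),\qquad V(u)=1+h(u)-F(u).
\]
Locally $\chi$ is an $L$th root of $\zeta_k/\zeta_0$, and $a_0,a_k\ge\frac12$. So
the first three derivatives of $\chi(\bar u)$ along unit-speed geodesics are
$O(1/L)$. It follows that $\|\grad h\|\le C\delta$, and that the first three such
derivatives of $V$ are bounded by $C$. Also $V=0$ on $\Gamma$.

Write $u_i=(1-\|\xi_i\|^2)^{1/2}\bar u+\xi_i$ with $\xi_i\perp\bar u$. Then
$\sum_i\xi_i=0$. Expanding by multilinearity and using Lemma~\ref{lem:psd},
\[
 F(u)=P(\bar u)\big(1-\tfrac12\|\xi\|^2\big)
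 -\tfrac12\sum_iT(\xi_i,\bar u,\xi_i,\bar u)+O(\|\xi\|^3)
 \le P(\bar u)-\tfrac18\|\xi\|^2 .
\]
Together with Lemma~\ref{lem:phase}, this yields $V\ge\mu\tau^2$ with
$\mu=ck^{-6}$. In particular $\grad V=0$ on $\Gamma$, and $\|\grad V\|\le C\tau$.

Quadratic growth implies a Polyak--\L ojasiewicz inequality; this is a known
principle \cite{RB}, and we check the constants. Let $\psi$ be the restriction of
$V$ to a shortest unit-speed geodesic from $\Gamma$ to $u$. Since
$\psi(0)=\psi'(0)=0$, Taylor's formula gives
$\tau\psi'(\tau)\ge2V(u)-C\tau^3$. On $\mathcal N=\{\tau\le c_1\mu\}$, with $c_1$
small, the right side is at least $V(u)$. Therefore
\begin{equation}\label{eq:PL}
 \|\grad V\|^2\ge\mu V\qquad\text{on }\mathcal N .
\end{equation}

\emph{Step 3: the iterates stay near the ridge.} Suppose that a shortest geodesic
from $u^t$ to $u^{t+1}$ lies in $\mathcal N$. By \eqref{eq:step}, \eqref{eq:PL} and
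$\grad F=\grad h-\grad V$,
\begin{equation}\label{eq:contract}
 V(u^{t+1})\le V(u^t)+C\delta g_t-cg_t^2
 \le V(u^t)-\tfrac c2g_t^2+C\delta^2
 \le(1-c_2\mu)V(u^t)+C_2\delta^2,
\end{equation}
where we may take $c_2\mu<1$. Put $A=C_2/c_2$. We claim that for all $t$,
\begin{equation}\label{eq:trap}
 u^t\in\mathcal N,\qquad V(u^t)\le A\delta^2/\mu,\qquad
 \tau(u^t)\le\sqrt A\,\delta/\mu .
\end{equation}
The third statement follows from the first two, and these hold at $u^0\in\Gamma$.
If they hold at time $t$, then $g_t\le C(\delta+\tau(u^t))$, so
\[
 \tau(u^t)+\dist(u^t,u^{t+1})\le C\delta/\mu\le Ck^62^{-k}.
\]
For $k\ge k_0$ this is less than $c_1\mu$. So the geodesic lies in $\mathcal N$, and
\eqref{eq:contract} proves the claim at time $t+1$.

\emph{Step 4: progress is slow.} We have $h(u^0)=0$, $F(u^0)=1$ and $V\ge0$. Hence
\[
 c\sum_{s<t}g_s^2\le F(u^t)-1\le h(u^t)\le C\delta\sum_{s<t}g_s .
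\]
The Cauchy--Schwarz inequality gives $0\le h(u^t)\le C\delta^2t$. For
$t\le c_0L^2/\eta$, with $c_0$ small, we obtain $0\le\im\chi(\bar u^t)\le\frac12$.

\emph{Step 5: the gradient is not small.} Fix such a $t$, and let $\gamma(\theta)$
give a point of $\Gamma$ nearest to $u^t$. Both $\chi(\bar u^t)$ and $T_D(u^t)$ are
within $C\tau(u^t)$ of $e^{\mathrm i\theta}$. By \eqref{eq:trap} and Step~4,
$|\re T_D(u^t)|\ge\frac12$ if $k_0$ is large enough. Now apply $R_\phi$ to all four
components of $u^t$. The resulting curve stays in $\mathcal S$ and has speed at most
$2L$. The relations \eqref{eq:sym} pass to $T_E$ and $T_D$, so
\[
 \frac d{d\phi}F(R_\phi u^t)\Big|_{\phi=0}=\eta\re T_D(u^t).
\]
Thus $\|\grad F(u^t)\|\ge\eta/(4L)$, and \eqref{eq:step} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $n_0=2k_0+1$. Let $k\ge k_0$ be the largest integer with $2k+1\le n$ and
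$2^{k-k_0}\le\sqrt t$. Then $c\min\{2^{n/2},\sqrt t\}\le L\le2^{k_0}\sqrt t$. Take
$\eta=c_3L^2/t$ with $c_3=\min\{c_0,\beta^24^{-k_0}\}$. Lemma~\ref{lem:slow} gives
$g_s\ge c_0c_3L/t$ for $s\le t$. After padding with zeros, this proves the theorem
for $r=1$ and $d\in\{3,4\}$.

For $d>4$, take the tensor product of $T$ with $d-4$ unit vectors, and start the new
factors at these vectors. They never move, and their block gradients vanish.

For $r>1$, take the direct sum with $\sum_{j=1}^{r-1}z_j\otimes\cdots\otimes z_j$,
where the $z_j$ are new orthonormal vectors in each mode, and append the $z_j$ to
each starting factor. The only nonzero columns of $Y_{(i)}$ are then the vector from
the rank-one problem and $z_1,\dots,z_{r-1}$. So the rank-one iteration is
reproduced, with the same gradient norms and with $\sigma\ge1$. Every entry of any
core of this tensor is at most $3$ in modulus, whence $\rho^2\le9r^d$.

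Finally, in all these examples $Y_{(i)}$ has rank $r$, and one update returns its
range. HOOI returns the same subspace, and repeating the update changes nothing.
\end{proof}

For fixed $d\ge4$ and $r$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the
worst case of $\gmin_t/\rho^2$ for RPCD is of order
$\min\{t^{-1/2},e^{\Theta(n)}/t\}$. By Remark~\ref{rem:last}, the same holds in rank
one for the size $n\times n\times n(n+1)/2$. By \eqref{eq:prec}, the lower bound
carries over to the preconditioned metric.

The examples have $\|\cX\|^2\le4n^4+r$, and $n=O(\log t)$ already gives the rate
$t^{-1/2}$. Hence Corollary~\ref{cor:little} cannot be improved by any power of $t$,
and the hypothesis on $\sigma$ cannot be dropped from Theorem~\ref{thm:free}.

\section{Conclusion}
We improved the global rate of RPCD and RPCD+ from $t^{-1/2}$ to $1/t$, with an
explicit constant and no assumption on the tensor or the starting point. For
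well-conditioned cores the same rate holds, up to logarithms, independently of the
mode sizes. The examples show that in general the constant must grow exponentially
with the size, and that the rate $t^{-1/2}$ can persist for exponentially many
sweeps.

Some questions remain open. We have not determined the base of the exponential, or
its dependence on the order and the ranks. For $n\times n\times n$ tensors, our
bounds only place the best constant in the $1/t$ rate between $e^{c\sqrt n}$ and
$e^{Cn}$. The optimal power of the logarithm in Theorem~\ref{thm:free} is also
unknown.

\end{document}
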